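# A Re-Rooting Proof of the Optimality of Query Unravelings

Claude

*Autonomous unpublished manuscript*

## Abstract

Many methods for answering queries over incomplete knowledge graphs accept only tree-like queries. Cucumides et al. handle a cyclic query by unraveling it to a chosen depth. They prove that, for queries without constants, the result is the best tree-like over-approximation of that depth. We give a short proof of this theorem from the recursion that defines the unraveling. It rests on one observation: moving the root to a child leaves a full unraveling of one level less around the new root. Optimality then follows by induction on the depth, and the inductive step is a chain of two set inclusions. The proof uses no paths and constructs no map into the unraveling. It also covers every query in which no constant occurs twice.

## 1 Introduction

Knowledge graphs store facts as labeled edges between entities, and a basic way to query them is to ask where a small pattern occurs. A *tree-like* pattern can be evaluated from the leaves to the root, and many learned query processors depend on this order. A cyclic pattern, such as a triangle, has no such order.

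Cucumides et al. [2023] therefore replace a query by its *unraveling of depth $d$*. This is the tree obtained by exploring the query for $d$ steps without ever turning straight back. Their main theoretical result is that, for a query without constants, no tree-like over-approximation of depth $d$ is tighter. The difficulty is that a competing query may turn back along an edge, while the unraveling may not. Their proof deals with this by reducing paths to a normal form and comparing the normal forms of adjacent paths.

This note gives a **direct proof of optimality by re-rooting**. Its **contributions** are the following.

**(1)** We show that the ban on turning back costs nothing, because the parent is already a witness for the branch omitted at its child (Lemma A.1).

**(2)** We derive optimality by induction on the depth, working only with sets of answers. No external result is used. The other three guarantees of Cucumides et al. follow from the same recursion.

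**(3)** We weaken the hypothesis from "no constants" to "no constant occurs twice". One constant occurring twice can already make optimality fail.

## 2 Preliminaries

**Knowledge graphs.** A knowledge graph $\mathcal G$ has a finite set $\mathcal V$ of entities and a finite set of edges $R(a,b)$, where $a,b\in\mathcal V$ and $R$ is an edge type. We say that $R^{-1}(b,a)$ holds when $R(a,b)$ does. The letter $r$ ranges over edge types and their inverses, with $(R^{-1})^{-1}=R$. For $X\subseteq\mathcal V$, let

$$\langle r\rangle X=\{a\in\mathcal V \mid r(a,b)\text{ holds in }\mathcal G\text{ for some }b\in X\}.$$

We call such a $b$ a *witness*. The operator $\langle r\rangle$ preserves inclusions.

**Graph pattern queries.** A query $q(x)$ is a finite set of atoms $R(s,s')$, whose arguments are variables or constants, together with a target variable $x$. Its graph has one node per variable, one node per occurrence of a constant, and one edge per atom [Cucumides et al., 2023, Appendix A]. The query is *tree-like* if this graph, with directions ignored, is a tree, so without loops or parallel edges. Its *depth* is then the largest distance of a node from the root $x$.

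Each edge $R(v,w)$ gives two *arcs*: $R(v,w)$, which leaves $v$, and $R^{-1}(w,v)$, which leaves $w$. Each is the *reverse* of the other. We write $\bar e$ for the reverse of $e$, and $\mathsf{Arc}(v)$ for the set of arcs leaving $v$.

**Query answering.** An *embedding* of $q(x)$ in $\mathcal G$ assigns entities to the variables so that every atom becomes an edge of $\mathcal G$. The set $q(\mathcal G)$ of *answers* consists of the values of $x$ under embeddings. A query $t$ *over-approximates* $q$, written $q\subseteq t$, if $q(\mathcal G)\subseteq t(\mathcal G)$ for every $\mathcal G$.

For a node $v$, let $[v]$ be the set of entities that its label allows. Thus $[v]=\mathcal V$ for a variable, and $[v]=\{c\}\cap\mathcal V$ for a constant $c$.

## 3 Re-rooting: Unravelings through their answers

We first describe answers by recursions, and then state the guarantees. Throughout, $\mathcal G$ is an arbitrary knowledge graph, and an empty intersection equals $\mathcal V$.

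### 3.1 Evaluating tree-like queries

We count a single node $u$, even one labeled by a constant, as a tree-like query of depth $0$ with answer set $[u]$. Let $t$ be tree-like with root $u$, and let the arcs leaving $u$ have labels $r_1,\dots,r_m$ and lead to subtrees $t_1,\dots,t_m$. These subtrees share no variables, so

$$t(\mathcal G)=[u]\cap\bigcap_{i=1}^m\langle r_i\rangle\, t_i(\mathcal G).\tag{1}$$

### 3.2 Unraveling general graph pattern queries

Fix a query $q(x)$. The *branches* along an arc $e=r(v,w)$ are rooted trees, defined as follows.

- The branch of depth $0$ is just a root.
- The branch of depth $d+1$ has an $r$-arc from the root to a fresh copy of $w$. To this copy we attach the branches of depth $d$ along all arcs in $\mathsf{Arc}(w)\setminus\{\bar e\}$.

The *unraveling of depth $d$ at $v$* is a copy of $v$ with the branches of depth $d$ along all arcs in $\mathsf{Arc}(v)$ attached. Copies of variables are fresh variables. Copies of constants keep their label, and the recursion stops there, since only one arc leaves a constant node.

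We write $\mathsf{Unr}_d(q)$ for the unraveling at the target $x$. It is the output of Algorithms 1 and 2 of Cucumides et al. [2023], where a branch is what one iteration of the for-loop adds. Atoms of the form $R(v,v)$ are discussed in Section 4.

Let $B_d(e)$ be the set of answers on $\mathcal G$ to the branch of depth $d$ along $e$, with a variable at its root. Let $U_d(v)$ be the set of answers to the unraveling of depth $d$ at $v$. By (1), for $e=r(v,w)$,

$$
\begin{aligned}
B_0(e)&=\mathcal V,\\
B_{d+1}(e)&=\langle r\rangle\Big([w]\cap\bigcap_{f\in\mathsf{Arc}(w)\setminus\{\bar e\}}B_d(f)\Big),\\
U_d(v)&=[v]\cap\bigcap_{f\in\mathsf{Arc}(v)}B_d(f).
\end{aligned}\tag{2}
$$

In particular, $\mathsf{Unr}_d(q)(\mathcal G)=U_d(x)$.

**Example 3.1.** For the triangle $\{R(x,y),S(y,z),T(z,x)\}$, the unraveling of depth $3$ at $x$ is

$$x_1\xrightarrow{R}y_1\xrightarrow{S}\underbrace{z_1\xrightarrow{T}x\xrightarrow{R}y_2\xrightarrow{S}z_2\xrightarrow{T}x_2}_{\text{unraveling of depth 2 at }y}.$$

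The marked part is rooted at $y_2$. The construction omitted the backward branch at $y_2$, but the parent $x$ and its other branch supply it. This is the idea of the proof. $\diamond$

### 3.3 Theoretical guarantees

The three statements below are numbered as in Cucumides et al. [2023] and proved in Appendix A. The first says that unraveling loses no answers and is exact on trees.

**Proposition 3.1.** For every query $q$ and every $d\ge0$:

- (**Safety**) $q\subseteq\mathsf{Unr}_d(q)$.
- (**Conservativeness**) If $q$ is tree-like of depth at most $d$, then $q$ and $\mathsf{Unr}_d(q)$ have the same answers on every knowledge graph.

The second is the main theorem. The original statement is the case in which $q$ has no constants.

**Proposition 3.2.** For every query $q$ in which no constant occurs twice, and every $d\ge0$:

- (**Optimality**) If $t$ is tree-like of depth at most $d$ and $q\subseteq t$, then $\mathsf{Unr}_d(q)\subseteq t$.

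The third says that more depth can only tighten the approximation.

**Proposition 3.3.** For every query $q$ and every $d\ge0$, we have $\mathsf{Unr}_{d+1}(q)\subseteq\mathsf{Unr}_d(q)$.

## 4 Comparison and scope

**Q1: What does the proof save?** The original proof of optimality has four stages:

1. It redescribes the output of the algorithm as a tree of paths.
2. It translates containment into homomorphisms by the theorem of Chandra and Merlin [1977].
3. It assigns a unique normal form to every path by cancelling backward steps.
4. It shows, by cases on the normal forms of adjacent paths, that they define a homomorphism.

Of all this, we keep only the step of evaluating a query on itself, which underlies the second stage.

The standard shortcut from covering theory replaces the last two stages by lifting the homomorphism from the root downwards. It needs a projection of the unraveling to $q$, and a check that every arc lifts, either to a child or to the parent. It then builds the lift under two invariants: the lift lies over the given homomorphism, and it does not increase depth.

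That argument is also short, so the gain over it is smaller. Lemma A.1 plays the role of the check on arcs, while the projection, the lift and its invariants all disappear. Our induction always stands at the root of an unraveling, so it has no position to track and never asks whether a step goes forwards or backwards.

**Q2: Can a constant be repeated?** Not in general. Let

$$q(x)=\{R(x,c),\,S(x,y),\,S(y,z),\,T(z,c)\},\qquad t(x)=\{R(x,u),\,T(u',u)\},$$

where $c$ is the only constant. The query $t$ has depth $2$, and substituting $c$ for $u$ and $z$ for $u'$ shows that $q\subseteq t$. But $\mathsf{Unr}_2(q)$ consists of the first three atoms of $q$, up to renaming. On the graph $\{R(1,c),S(1,2),S(2,3)\}$ it returns $1$, while $t$ returns nothing.

**Q3: Are loops covered?** Yes. The original algorithm does not specify which end of an atom $R(v,v)$ is renamed. In Section 3.2 such an atom gives two arcs, and only the reverse of the arc just used is barred.

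Barring both arcs would make the theorem false. The unraveling of $\{R(x,x)\}$ would then contain at most $R(z,x)$ and $R(x,y)$. On $\{R(1,2),R(2,3)\}$ it would return $2$, which the over-approximation $\{R(x,y),R(y,z)\}$ does not return. For queries without loops, barring the reverse arc is the same as barring the edge.

## 5 Related work

**Approximating conjunctive queries.** The guarantees proved here are due to Cucumides et al. [2023], apart from the weaker hypothesis on constants. Barceló et al. [2020] study over-approximations of bounded width through existential pebble games. Reading a query as a database goes back to Chandra and Merlin [1977].

**Simulations and characteristic concepts.** Our final induction is the familiar argument that bounded simulations preserve tree-like queries. Grosser and Lutz [2026, Lemmas 1 and 2] give a recent account for the description logic $\mathcal{ELI}$; see also ten Cate et al. [2023, Section 5]. The unraveling of Grosser and Lutz allows turning back. For the triangle, its first $d$ levels have $2^{d+1}-2$ edges, against $2d$ for $\mathsf{Unr}_d$. Optimality of that larger tree does not by itself give optimality of the smaller one. In this language, Lemma A.1 says that the answer sets of the smaller trees already form a bounded simulation.

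**Universal covers and message passing.** An unraveling without constants is a truncated universal cover [Angluin, 1980; Krebs and Verbitsky, 2015]. Re-rooting is a finite form of the classical fact that the universal cover of a connected graph does not depend on the base point. Using the parent as a witness is the usual interplay between a relation and its converse, as in the conjugate operators of Jónsson and Tarski [1951]. Recursion (2) is belief propagation over sets, which Dechter and Mateescu [2003] identify with distributed arc consistency. Lemma A.1 can be read as a round-by-round form of that observation. We claim none of these ideas as new. The contribution is to apply them directly to the unraveling algorithm and so obtain the short proof.

## 6 Conclusions

The optimality of unravelings becomes a plain induction once every node of the query is allowed to be the root. The only fact needed about the ban on turning back is that the parent witnesses the omitted branch. Like the original guarantees, these results concern exact answers, and not the scores of a learned query processor.

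## A Proofs of Propositions 3.1, 3.2 and 3.3

**Re-rooting.** A deeper branch contains the shallower one as a subtree with the same root. Hence, for every arc $e$ and every $d\ge0$,

$$B_{d+1}(e)\subseteq B_d(e).\tag{3}$$

**Lemma A.1.** For every arc $e=r(v,w)$ of $q$ and every $d\ge0$,

$$U_{d+1}(v)\subseteq\langle r\rangle\,U_d(w).$$

*Proof.* Let $a\in U_{d+1}(v)$, and let $b$ be a witness for $a\in B_{d+1}(e)$. By (2), $r(a,b)$ holds, and $b$ meets every condition for membership in $U_d(w)$ except possibly $b\in B_d(\bar e)$. But $r^{-1}(b,a)$ holds and $a\in U_{d+1}(v)$, so $a$ is a witness for $b\in B_{d+2}(\bar e)$. By (3), $b\in B_d(\bar e)$. $\square$

**Proof of Proposition 3.1.**

$\rhd$ *Safety.* Let $\mu$ embed $q$ in $\mathcal G$, and extend it by sending each constant node to its constant. Then $\mu(v)\in B_d(e)$ for every arc $e=r(v,w)$, by induction on $d$ with $\mu(w)$ as the witness in (2). Hence $\mu(x)\in U_d(x)$.

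$\rhd$ *Conservativeness.* In a tree-like query, the arcs that remain after barring the return to the parent are exactly those to the children. The construction therefore copies the first $d$ levels of $q$. If $q$ has depth at most $d$, the result is $q$ with its variables renamed. $\square$

**Proof of Proposition 3.2.** Let $\mathcal K$ be the knowledge graph whose entities are the variables and constants of $q$, and whose edges are its atoms. Since no constant occurs twice, we can identify these entities with the nodes of $q$. Then $r(v,w)$ holds in $\mathcal K$ exactly when it is an arc of $q$.

We show by induction on $d$ that, for every node $v$ of $q$ and every tree-like $t$ of depth at most $d$,

$$v\in t(\mathcal K)\quad\Longrightarrow\quad U_d(v)\subseteq t(\mathcal G).\tag{4}$$

Decompose $t$ as in (1), and let $v\in t(\mathcal K)$. The root $u$ of $t$ is a variable or the constant $v$, so $U_d(v)\subseteq[u]$. For each subtree $t_i$ (there are none if $d=0$), equation (1) applied in $\mathcal K$ gives an arc $r_i(v,w_i)$ of $q$ with $w_i\in t_i(\mathcal K)$. Lemma A.1 and the induction hypothesis give

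$$U_d(v)\ \subseteq\ \langle r_i\rangle\,U_{d-1}(w_i)\ \subseteq\ \langle r_i\rangle\,t_i(\mathcal G).$$

By (1) applied in $\mathcal G$, this proves (4).

Now suppose that $q\subseteq t$. The identity embeds $q$ in $\mathcal K$, so $x\in q(\mathcal K)\subseteq t(\mathcal K)$. By (4), $\mathsf{Unr}_d(q)(\mathcal G)=U_d(x)\subseteq t(\mathcal G)$. $\square$

**Proof of Proposition 3.3.** Intersect (3) over all $e\in\mathsf{Arc}(x)$ to get $U_{d+1}(x)\subseteq U_d(x)$. $\square$
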